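# Summing the Learning-Rate Expansion of Weight Space Densities Without Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Without detailed balance, the weight space density of a stochastic learning algorithm is usually computed from a series in the learning rate, and this series generally diverges. We prove that in the Fokker-Planck approximation the series for any analytic observable of polynomial growth is Borel summable to the exact answer, in every dimension and without potential conditions. The coefficients must be analytic in a strip, with Lipschitz drift and a bounded, uniformly positive diffusion matrix. The result holds at finite times on any such landscape. If the mean flow is eventually a contraction, it holds uniformly in time and at equilibrium.

We then treat the discrete algorithm with weight decay and bounded analytic updates. Under the same contraction condition, its optimally truncated equilibrium series has exponentially small error. Borel summation, however, fails for generic observables, already for a linear rule with two exemplars. When every exemplar has a convex cost, a regrouped series converges geometrically to the exact equilibrium average, uniformly for small learning rates.

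## 1 Introduction: Framework and Assumptions

Consider the learning rule

$$\omega(n+1)=\omega(n)+\mu H[\omega(n),x(n)],\qquad \omega\in\mathbb R^m, \tag{1}$$

with i.i.d. exemplars $x(n)$, learning rate $\mu$ and drift $A(\omega)=\langle H(\omega,x)\rangle_x$. Leen and Moody (1993) described the density of the weights by a Kramers-Moyal expansion. Its second-order truncation, in the time $t=\mu n$, is

$$\partial_tP=-\partial_i(A_iP)+\frac{\mu}{2}\,\partial_i\partial_j(B_{ij}P). \tag{2}$$

They met two obstacles. The equilibrium of (2) reduces to a quadrature when $A$ and $B$ satisfy potential conditions, which generally fail for $m>1$. And they could sum the full expansion only for a special sign-of-gradient rule.

We address both obstacles by asking whether the expansion in $\mu$, whose equilibrium coefficients come from linear algebra at the minimum, can be summed. Section 2 shows that it can for (2). This gives an exact quadrature that needs no potential conditions. Section 3 shows what survives for (1).

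### 1.1 Series in the Learning Rate

Expansions to fixed order are well developed. They exist for discretized diffusions (Talay and Tubaro 1990, Debussche and Faou 2012) and for stochastic learning (Leen, Friel and Nielsen 2012, Dieuleveut, Durmus and Bach 2020, Feng et al. 2020). Seo (2026) studies the Gaussian leading term, and Li et al. (2026) study derivatives in the step size. For linear rules the stationary mean has a convergent series (Huo, Chen and Xie 2023). Large deviation theory gives the exponential order of the equilibrium (Azizian et al. 2024). None of these results recovers the equilibrium of a nonlinear rule from its series.

Borel summability is classical for Laplace integrals around a single minimum, and so for Gibbs densities. It is also known for time expansions of heat equations (Lutz, Miyake and Schäfke 1999, Costin, Park and Takei 2012). We know of no earlier result for multidimensional equilibria without detailed balance.

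We use the following criterion. Let $\mathbb D_R=\{\mu\in\mathbb C:\operatorname{Re}(1/\mu)>R\}$, a disc tangent to the imaginary axis at zero.

**Nevanlinna's theorem** (Sokal 1980). *Suppose $F$ is holomorphic on $\mathbb D_R$ and, for all $N\ge0$ and $\mu\in\mathbb D_R$,*

$$\Big|F(\mu)-\sum_{n<N}a_n\mu^n\Big|\le C^{N+1}N!\,|\mu|^N. \tag{3}$$

*Then $\mathcal B(\zeta)=\sum_n a_n\zeta^n/n!$ converges near zero and continues analytically along $[0,\infty)$ with at most exponential growth. Moreover, on $\mathbb D_R$,*

$$F(\mu)=\frac1\mu\int_0^\infty e^{-\zeta/\mu}\,\mathcal B(\zeta)\,d\zeta. \tag{4}$$

In this case $F$ is called the *Borel sum* of the series.

### 1.2 Assumptions

Let $\Sigma=\{z\in\mathbb C^m:|\operatorname{Im}z|<r\}$ and $[z]=(1+|z|^2)^{1/2}$. An *observable* is a holomorphic function on $\Sigma$ of polynomial growth. The functions $e^{i\xi\cdot\omega}$ are observables, so averages of observables determine the distribution. Write $\varphi_t$ for the flow of $\dot\omega=A(\omega)$. We use three conditions.

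- **(F)** $A$ and $B$ are holomorphic on $\Sigma$ and real on $\mathbb R^m$. The matrices $DA$ and $B$ are bounded on $\Sigma$. On $\mathbb R^m$, $B$ is symmetric and uniformly positive definite.[1]
- **(K)** $H(\omega,x)=-\gamma\omega+h(\omega,x)$ with $\gamma>0$. Each $h(\cdot,x)$ is holomorphic on $\Sigma$, real on $\mathbb R^m$, and bounded on $\Sigma$ by a common constant $G$.
- **(S)** For some $t_0>0$, the map $\varphi_{t_0}$ is a strict contraction of $\mathbb R^m$.

Condition (K) covers logistic regression, and sigmoidal networks with fixed output weights, trained on bounded data with weight decay. Condition (S) requires neither a gradient drift nor convexity.[2] Under (S) the flow has a unique fixed point, which we take as the origin.

Constants $C,c>0$ may change from line to line. They never depend on $\mu$, on the order of the expansion, or on $t\in[0,T]$.

**Lemma 1.** *Assume (F) or (K). Let $T<\infty$, or let (S) hold and $T=\infty$. There are $r_1,\lambda>0$ and $M\ge1$ such that, for finite $t\in[0,T]$, the flow maps $\Sigma_1=\{|\operatorname{Im}z|<r_1\}$ holomorphically into $\Sigma$, with*

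$$\|D\varphi_t(z)\|\le Me^{-\lambda t},\qquad [\varphi_tz]\le C[z]. \tag{5}$$

*Proof.* Shrinking $r$, we may assume $\|DA\|\le\Lambda$ on $\Sigma$. Then $|\operatorname{Im}A(z)|\le\Lambda|\operatorname{Im}z|$. By Gronwall's inequality the flow exists up to time $T<\infty$ on the strip of width $re^{-\Lambda T}$, and $\|D\varphi_t\|\le e^{\Lambda t}$. This gives (5) with $\lambda=1$.

Under (S), apply this with $T=t_0$. Cauchy's estimate bounds $D^2\varphi_{t_0}$, so $\|D\varphi_{t_0}\|\le\theta<1$ on a thinner strip. Being real on $\mathbb R^m$, the map $\varphi_{t_0}$ sends that strip into itself. Iterating gives (5). ∎

## 2 Densities in the Fokker-Planck Approximation

Put $\Delta_B=\frac12B_{ij}\partial_i\partial_j$. The average $u(t,y)=\mathbb E_yf(\omega(t))$ under (2) solves

$$\partial_tu=L_\mu u,\qquad L_\mu=A\cdot\nabla+\mu\Delta_B,\qquad u(0)=f. \tag{6}$$

Matching powers of $\mu$ in $u\sim\sum_n\mu^nu_n$ gives

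$$u_0(t)=f\circ\varphi_t,\qquad g_n(t)=\Delta_Bu_{n-1}(t),\qquad u_n(t)=\int_0^tg_n(\tau)\circ\varphi_{t-\tau}\,d\tau. \tag{7}$$

**Theorem 1.** *Assume (F), and fix an observable $f$ and a point $y\in\mathbb R^m$. Let $T<\infty$, or let (S) hold and $T=\infty$. There are $C$ and $R$ such that, for every $t\in[0,T]$, the function $F_t(\mu)=\mathbb E_yf(\omega(t))$ extends holomorphically to $\mathbb D_R$ and satisfies (3) with $a_n=u_n(t,y)$. Hence $F_t$ is the Borel sum of its series.*

*For $t=\infty$ and $0<\mu<1/R$, $F_\infty$ is the average of $f$ in the unique equilibrium of (2). Its coefficients are*

$$a_n=(\mathcal T^nf)(0),\qquad \mathcal Tf=\int_0^\infty\Delta_B(f\circ\varphi_t)\,dt. \tag{8}$$

In (8), $\mathcal Tf=\Delta_Bv$, where $-A\cdot\nabla v=f-f(0)$. This equation is triangular on Taylor coefficients at the origin, so each $a_n$ is found by finite linear algebra.

The series does diverge. For $m=1$, $A=-\omega$, $B=2$ and $f=1/(1+\omega^2)$, one has $a_n=(-1)^n(2n-1)!!$.

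The proof has two parts. We bound the coefficients, and then we bound the solution of (6) for complex $\mu$. Throughout, $k$ is an even integer larger than the growth order of $f$.

### 2.1 Growth of the Coefficients

Each order in (7) costs two derivatives. Integration along the flow recovers one of them. We measure this on nested complex domains, as in backward error analysis for deterministic maps (Benettin and Giorgilli 1994).

For $z\in\Sigma_1$ define

$$d_t(z)=\max_{0\le\tau\le t}e^{\lambda\tau}|\operatorname{Im}\varphi_\tau z|.$$

By (5), $d_t$ is $M$-Lipschitz and $|\operatorname{Im}z|\le d_t(z)\le M|\operatorname{Im}z|$. If $d_{t+\tau}(z)<r_1$, then $\varphi_\tau z\in\Sigma_1$ and

$$d_t(\varphi_\tau z)\le e^{-\lambda\tau}d_{t+\tau}(z). \tag{9}$$

Set

$$|g|_{t,\rho}=\sup_{d_t(z)<\rho}\,[z]^{-k}\big(|g(z)|+|\nabla g(z)|\big).$$

**Lemma 2.** *For $n\ge1$, $\ \int_0^T|g_n(t)|_{t,\,r_1/4}\,dt\le(Cn)^n$.*

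*Proof.* Let $r_1/4\le\rho-\delta<\rho\le r_1/2$, and put $\rho'=\min(\rho e^{\lambda\tau},r_1)$. By (9), $g\circ\varphi_\tau$ is holomorphic on $\{d_{t+\tau}<\rho'\}$. On that set (5) gives

$$|\nabla(g\circ\varphi_\tau)|\le Ce^{-\lambda\tau}[z]^k\,|g|_{t,\rho}.$$

The set contains a ball of radius $c(\delta+\min(\tau,1))$ around every point with $d_{t+\tau}<\rho-\delta$. Cauchy's estimates for two further derivatives yield

$$|\Delta_B(g\circ\varphi_\tau)|_{t+\tau,\,\rho-\delta}\le\frac{Ce^{-\lambda\tau}}{(\delta+\min(\tau,1))^2}\,|g|_{t,\rho}. \tag{10}$$

The factor on the right has integral at most $C/\delta$ over $\tau\ge0$.

Write $J_n(\rho)=\int_0^T|g_n(t)|_{t,\rho}\,dt$. From (7) and (10),

$$J_1(\rho-\delta)\le\frac C\delta\,|f|_{0,\rho},\qquad J_{n+1}(\rho-\delta)\le\frac C\delta\,J_n(\rho).$$

Start at $\rho=r_1/2$ and take $n$ steps of size $\delta=r_1/(4n)$. ∎

The domain $\{d_t<r_1/4\}$ contains the fixed strip $|\operatorname{Im}z|<r_1/(4M)$. So Lemma 2 also controls any fixed number of derivatives of $g_n$ on $\mathbb R^m$.

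### 2.2 Complex Learning Rates

For complex $\mu$, equation (6) has no probabilistic meaning and no maximum principle. We use Sobolev norms of high order instead. The idea of working in spaces where the drift alone has a spectral gap, and treating diffusion as a perturbation, appears in Dyatlov and Zworski (2015).

Let $w(\omega)=[\omega]^{-2p}$, and define the seminorm

$$\|u\|_\ell^2=\sum_{1\le|\alpha|\le\ell}\int_{\mathbb R^m}|\partial^\alpha u|^2\,w\,d\omega,$$

with inner product $(\cdot,\cdot)_\ell$. It vanishes on constants. We fix $j_0\ge1+m\Lambda/(2\lambda)$, then $\ell>j_0+2+m/2$, and then $p>\max\{k+1+m/2,\ m\Lambda/(2\lambda)\}$.

The next estimate is where the disc $\mathbb D_R$ enters.

**Lemma 3.** *Let $\mathcal M=b_{ij}\partial_i\partial_j+b_i\partial_i$ have real coefficients that are bounded with all derivatives, with $(b_{ij})$ symmetric and uniformly positive definite. For $\operatorname{Re}\mu>0$,*

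$$\operatorname{Re}\,(\mu\mathcal Mv,v)_\ell\le\frac{C}{\operatorname{Re}(1/\mu)}\,\|v\|_\ell^2.$$

*Proof.* Commute $\partial^\alpha$ with $\mathcal M$ and integrate by parts once, using $|\nabla w|\le Cw$. This gives $(\mathcal Mv,v)_\ell=-Q+E$, where

$$Q=\sum_{1\le|\alpha|\le\ell}\int b_{ij}\,\partial_i\partial^\alpha v\;\overline{\partial_j\partial^\alpha v}\;w,\qquad |E|\le C\|v\|_{\ell+1}\|v\|_\ell.$$

The quantity $Q$ is real and nonnegative, and $\|v\|_{\ell+1}\le C(\sqrt Q+\|v\|_\ell)$. Therefore

$$\operatorname{Re}\,(\mu\mathcal Mv,v)_\ell\le-Q\operatorname{Re}\mu+C|\mu|\sqrt Q\,\|v\|_\ell+C|\mu|\,\|v\|_\ell^2\le\frac{C|\mu|^2}{\operatorname{Re}\mu}\|v\|_\ell^2 .$$

Finally, $|\mu|^2/\operatorname{Re}\mu=1/\operatorname{Re}(1/\mu)$. ∎

**Lemma 4.** *Under (S), $\ \|u\circ\varphi_t\|_\ell\le Ce^{-\lambda t}\|u\|_\ell$ for all $t\ge0$.*

*Proof.* By (5) and Cauchy's estimates, each derivative of $\varphi_t$ of order at least one is $O(e^{-\lambda t})$ on $\mathbb R^m$. The chain rule gives

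$$\|u\circ\varphi_t\|_\ell\le C\sum_{j=1}^\ell e^{-j\lambda t}I_j,\qquad I_j^2=\int|\nabla^ju(\varphi_t\omega)|^2w(\omega)\,d\omega.$$

We have $\det D\varphi_t\ge e^{-m\Lambda t}$ and $|\varphi_t\omega|\le Me^{-\lambda t}|\omega|$. In particular $w(\omega)\le Cw(\varphi_t\omega)$. A change of variables gives $I_j\le Ce^{m\Lambda t/2}\|u\|_\ell$, which suffices for $j\ge j_0$.

For $j<j_0$, split the integral into two regions.

- Where $|\omega|\le e^{\lambda t}$, the point $\varphi_t\omega$ lies in a fixed ball. On that ball $|\nabla^ju|\le C\|u\|_\ell$ by Sobolev embedding, and $w$ is integrable.
- Where $|\omega|>e^{\lambda t}$, we have $w(\omega)\le Ce^{-2p\lambda t}w(\varphi_t\omega)$. This factor absorbs the Jacobian.

Hence $I_j\le C\|u\|_\ell$ for $j<j_0$. ∎

**Proposition 5.** *There is $R$ with the following property. Let $g$ be smooth, with every derivative (including order zero) $O([\omega]^k)$. For $\mu\in\mathbb D_R$, equation (6) with initial value $g$ has a solution $u(t)=e^{tL_\mu}g$ that is holomorphic in $\mu$ and satisfies*

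$$|u(t,y)|\le|g(y)|+C\|g\|_\ell,\qquad t\le T. \tag{11}$$

*For real $\mu$ it equals $\mathbb E_yg(\omega(t))$. Under (S), it converges as $t\to\infty$, uniformly in $\mu\in\mathbb D_R$, to a limit independent of $y$.*

*Proof. Existence.* Write $u(t)=v(t)\circ\varphi_t$. Then (6) becomes $\partial_tv=\mu\mathcal M_tv$. On bounded time intervals, $\mathcal M_t$ satisfies the hypotheses of Lemma 3 uniformly. Conjugation by $[\omega]^{-(p-1)}$ preserves its principal part and the boundedness of its coefficients.

For $\operatorname{Re}\mu>0$ the conjugated equation satisfies Gårding's inequality on every Sobolev space. By Lions' theorem, a Cauchy problem with a bounded form satisfying this inequality defines an isomorphism between solutions and data (Lions and Magenes 1972, Chapter 3). The isomorphism is affine in $\mu$, so its inverse is holomorphic.

Thus $u$ is smooth, and all its spatial derivatives are square integrable against $[\omega]^2w$. This justifies the energy identities below, despite the linear growth of $A$. For real $\mu$, Itô's formula identifies $u$ with the expectation.

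*Finite $T$.* The derivatives of $A$ and the function $\nabla\cdot(Aw)/w$ are bounded. Hence $\operatorname{Re}(A\cdot\nabla u,u)_\ell\le C\|u\|_\ell^2$. Lemma 3 and Gronwall's inequality give $\|u(t)\|_\ell\le C\|g\|_\ell$ for $\mu\in\mathbb D_1$.

*Infinite $T$.* By Lemma 4, choose $t_1$ with $\|u\circ\varphi_{t_1}\|_\ell\le\frac12\|u\|_\ell$ for all $u$. Define

$$\mathcal N(u)=\int_0^{t_1}\|u\circ\varphi_\tau\|_\ell^2\,d\tau .$$

This is comparable to $\|u\|_\ell^2$, because composition with $\varphi_{\pm\tau}$ is bounded for $\tau\le t_1$.

We differentiate $\mathcal N(u(t))$. Since $(A\cdot\nabla u)\circ\varphi_\tau=\partial_\tau(u\circ\varphi_\tau)$, the drift contributes exactly

$$\|u\circ\varphi_{t_1}\|_\ell^2-\|u\|_\ell^2\le-\tfrac34\|u\|_\ell^2 .$$

For the diffusion, write $(\Delta_Bu)\circ\varphi_\tau=\widetilde{\mathcal M}_\tau(u\circ\varphi_\tau)$. The operators $\widetilde{\mathcal M}_\tau$ satisfy Lemma 3 uniformly for $\tau\le t_1$. So the diffusion contributes at most $(C/R)\,\mathcal N(u)$.

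For large $R$ we obtain $\frac d{dt}\mathcal N\le-c\,\mathcal N$, and therefore

$$\|u(t)\|_\ell\le Ce^{-ct}\|g\|_\ell\qquad(\mu\in\mathbb D_R). \tag{12}$$

*Point values.* Sobolev embedding gives $|L_\mu u(t,y)|\le C\|u(t)\|_\ell$. Integrating $\partial_tu=L_\mu u$ at $y$ proves (11). Under (S), the decay in (12) makes the integral converge uniformly in $\mu$. It also makes $\nabla u(t)$ tend to zero locally uniformly, so the limit is independent of $y$. ∎

### 2.3 Summation

*Proof of Theorem 1.* By (7), the partial sum $U_N=\sum_{n<N}\mu^nu_n$ satisfies $(\partial_t-L_\mu)U_N=-\mu^Ng_N$ for $N\ge1$. Duhamel's formula gives

$$F_t(\mu)-\sum_{n<N}\mu^nu_n(t,y)=\mu^N\int_0^t\big(e^{(t-\tau)L_\mu}g_N(\tau)\big)(y)\,d\tau .$$

By (11) and Cauchy's estimates, the integrand is at most $C|g_N(\tau)|_{\tau,r_1/4}$. Lemma 2 bounds the right side by $C(CN)^N|\mu|^N$. Since $N^N\le e^NN!$, this is (3) for finite $t$. The case $N=0$ is (11).

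Under (S) we let $t\to\infty$. The limit $F_\infty$ is holomorphic by Proposition 5. By dominated convergence, $u_n(t,y)\to\int_0^\infty g_n(\tau,0)\,d\tau$ for $n\ge1$. Equation (7) gives $\int_0^\infty g_n\,d\tau=\mathcal T^nf$, which proves (8). The bound (3) passes to the limit.

For real $\mu$, apply Proposition 5 to $[\omega]^k$ and to $e^{i\xi\cdot\omega}$. The laws of $\omega(t)$ have bounded $k$-th moments and converge to a limit that does not depend on $y$. This limit is the unique equilibrium. Since $f$ is uniformly integrable, its equilibrium average is $F_\infty$. Nevanlinna's theorem completes the proof. ∎

## 3 The Full Kramers-Moyal Expansion

We return to the discrete rule (1) and assume (K). For $0<\mu\le1/\gamma$, the ball $K=\{\omega\in\mathbb R^m:|\omega|\le G/\gamma\}$ is invariant and attracting. So equilibria exist and are supported in $K$. The flow also preserves $K$. We write $\pi_\mu f$ for an equilibrium average.

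The terms of the Kramers-Moyal expansion beyond the drift make up the operator

$$\mathcal D_\mu v=\frac1\mu\big\langle v(\omega+\mu H)-v(\omega)-\mu H\cdot\nabla v\big\rangle_x .$$

Stationarity means that $\pi_\mu(A\cdot\nabla v+\mathcal D_\mu v)=0$ for smooth $v$. Replacing $\mu\Delta_B$ by $\mathcal D_\mu$ in (8), we define

$$\mathcal T_\mu g=\int_0^\infty\mathcal D_\mu(g\circ\varphi_t)\,dt,\qquad \sum_{n\ge0}b_n\mu^n=\sum_{j\ge0}(\mathcal T_\mu^{\,j}f)(0).$$

The second identity is one of formal power series.

### 3.1 Exponential Accuracy

**Theorem 2.** *Assume (K) and (S), and let $f$ be an observable. For all $0<\mu\le1/\gamma$, every equilibrium, and all $N\ge0$,*

$$\Big|\pi_\mu f-\sum_{n<N}b_n\mu^n\Big|\le C^{N+1}N!\,\mu^N. \tag{13}$$

*In particular, truncation at $N=\lfloor c/\mu\rfloor$ leaves an error at most $Ce^{-c/\mu}$. The constants depend only on $\gamma$, $G$, $r$, the constants in (S), and a bound for $f$ within distance $r$ of $K$. They have no other dependence on $m$.*

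*Proof.* On $\Sigma_1$ put $d(z)=\sup_{t\ge0}e^{\lambda t}\operatorname{dist}(\varphi_tz,K)$. As before, $d$ is $M$-Lipschitz and $d(\varphi_tz)\le e^{-\lambda t}d(z)$ when $d(z)<r_1$. It vanishes on $K$ and dominates $\operatorname{dist}(z,K)$. Let $|g|_\rho=\sup_{d<\rho}(|g|+|\nabla g|)$.

Take $r_1/4\le\rho-\delta<\rho\le r_1/2$ and a complex $\mu$ with $|\mu|\le c\delta$. If $d(z)<\rho-\delta$, the segment from $z$ to $z+\mu H(z,x)$ stays in $\{d<\rho-\delta/2\}$. Taylor's formula gives

$$\mathcal D_\mu v(z)=\mu\int_0^1(1-\theta)\,\big\langle H^{\mathsf T}\nabla^2v(z+\theta\mu H)\,H\big\rangle_x\,d\theta .$$

The Cauchy estimates that proved (10) now give

$$|\mathcal T_\mu g|_{\rho-\delta}\le\frac{C|\mu|}{\delta}\,|g|_\rho . \tag{14}$$

They are taken along complex lines, so they do not involve $m$.

For real $\mu$, apply stationarity to $v=g\circ\varphi_t$ and integrate over $t\ge0$. Since $A\cdot\nabla v=\partial_tv$, the result is $\pi_\mu g=g(0)+\pi_\mu\mathcal T_\mu g$. Iterating,

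$$\pi_\mu f=S_N(\mu)+\pi_\mu\mathcal T_\mu^Nf,\qquad S_N(\mu)=\sum_{j<N}(\mathcal T_\mu^{\,j}f)(0).$$

For $N\ge1$, use (14) with $\delta=r_1/(4N)$. There is a radius $\mu_N=c/N$ such that

$$|\mathcal T_\mu^{\,j}f|_{r_1/4}\le C\big(|\mu|/2\mu_N\big)^j\qquad\text{for } j\le N,\ |\mu|\le\mu_N .$$

So $S_N$ is holomorphic and bounded by $C$ on this disc. Its first $N$ Taylor coefficients are $b_0,\dots,b_{N-1}$, and hence $|b_n|\le C\mu_N^{-n}$ for $n<N$.

If $\mu\le\mu_N/2$, both the Taylor remainder of $S_N$ and $\pi_\mu\mathcal T_\mu^Nf$ are at most $C(\mu/\mu_N)^N$. If $\mu>\mu_N/2$, the bounds on $b_n$ and on $f$ show directly that the left side of (13) is at most $C(2\mu/\mu_N)^N$. Either way (13) follows. ∎

Theorem 2 allows Richardson-Romberg extrapolation (Dieuleveut, Durmus and Bach 2020) to be carried to arbitrary order for nonlinear rules. Let

$$\alpha_j=\frac{(-1)^{N-j}j^N}{j!\,(N-j)!},\qquad j=1,\dots,N.$$

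These are the Lagrange weights for extrapolating from the nodes $\mu/j$ to zero. By (13),

$$\Big|\sum_{j=1}^N\alpha_j\,\pi_{\mu/j}f-f(0)\Big|\le C^{N+1}\mu^N\sum_{j=1}^N\binom Nj\le C(2C\mu)^N .$$

Fix a small $\mu$. The stationary bias then falls below $\varepsilon$ using only learning rates of order at least $1/\log(1/\varepsilon)$. This is a statement about bias, since the weights amplify sampling error.

### 3.2 A Model That Is Not Borel Summable

The bound (13) has the form (3), but only for real $\mu$. The difference cannot be removed. Consider the one-dimensional LMS rule with constant input,

$$\omega(n+1)=\omega(n)+\mu\,[x(n)-\omega(n)], \tag{15}$$

where the target $x$ is bounded and not constant. Two exemplars suffice. This rule satisfies (K) and (S). Its Fokker-Planck approximation, with $B=\operatorname{Var}x$, satisfies Theorem 1.

**Theorem 3.** *For the rule (15) and any strip $\Sigma$, let $\mathcal H$ be the Banach space of bounded holomorphic functions on $\Sigma$. For every $f$ outside a meagre subset of $\mathcal H$, there is no function $\mathcal B$ for which $\pi_\mu f$ equals an absolutely convergent integral (4) for all small $\mu>0$. In particular, $\pi_\mu f$ is not the Borel sum of its series.*

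*Proof.* Translate so that $x$ has mean zero. For integers $R\ge1$, let $E_R$ be the set of $f\in\mathcal H$ for which $\pi_\mu f$ extends holomorphically to $\mathbb D_R$ with modulus at most $R/|\mu|$. A representation (4) places $f$ in some $E_R$. Each $E_R$ is convex and symmetric, and it is closed by Montel's theorem. It suffices to show that none contains a ball around zero.

Suppose that $E_R$ does. Put $q=1-\mu$, $w_j=\mu q^j$ and $\chi(\xi)=\langle e^{i\xi x}\rangle_x$. The equilibrium is the law of $\sum_{j\ge0}w_jx_j$, with characteristic function

$$\Phi_\mu(\xi)=\prod_{j\ge0}\chi(w_j\xi).$$

This is holomorphic in $\mu$ for $|q|<1$, and so on $\mathbb D_R$. The function $e^{i\xi\omega}$ has norm $e^{r|\xi|}$ in $\mathcal H$ for real $\xi$. Our supposition therefore gives

$$|\Phi_\mu(\xi)|\le C|\mu|^{-1}e^{r|\xi|}\qquad(\xi\in\mathbb R,\ \mu\in\mathbb D_R). \tag{16}$$

For a nonzero entire function $\Psi$ of exponential type, let $I_\Psi(\xi)=\limsup_{t\to\infty}t^{-1}\log|\Psi(t\xi)|$ be its indicator. It is finite, continuous and positively homogeneous. We use two facts (Levin 1980, Chapters III and V):

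- A function of exponential type that is bounded on $\mathbb R$ has completely regular growth.
- The indicator of a product is the sum of the indicators when one factor has completely regular growth.

They apply to $\Phi_\mu(\xi)=\chi(\mu\xi)\Phi_\mu(q\xi)$. Iterating this identity gives $I_{\Phi_\mu}(1)=\sum_jI_\chi(w_j)$.

The support of $x$ contains points on both sides of zero, so $I_\chi(\xi)\ge\kappa|\operatorname{Im}\xi|$ for some $\kappa>0$. By (16), $\sum_j|\operatorname{Im}w_j|\le r/\kappa$. Since $|w_j|\le|\mu|$,

$$\frac{r|\mu|}{\kappa}\ \ge\ \sum_j(\operatorname{Im}w_j)^2=\frac12\left(\frac1{2\operatorname{Re}(1/\mu)-1}-\operatorname{Re}\frac{\mu}{2-\mu}\right).$$

Let $\mu\to0$ along $\operatorname{Re}(1/\mu)=R+1$. The left side tends to zero and the right side to a positive number, a contradiction. ∎

### 3.3 A Convergent Resummation

For convex costs the full expansion can still be summed exactly, provided its terms are grouped by powers of the noise. Replace $H$ by

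$$H_s=A+s(H-A).$$

Then $s=0$ is deterministic descent and $s=1$ is the rule (1). Let $c_j(\mu)$ be the coefficient of $s^j$ in the equilibrium average of $f$.

**Theorem 4.** *Assume (K), and that $v\cdot Dh(\omega,x)v\le0$ for all real $\omega,v$ and all $x$. The latter holds when $h$ is minus the gradient of a convex cost. Let $f$ be an observable. There are $\mu_0>0$, $\theta<1$, $C$ and numbers $\beta_{N,j}$, all independent of $\mu$, such that for $0<\mu\le\mu_0$ the equilibrium is unique and*

$$\Big|\pi_\mu f-\sum_{j=0}^N\beta_{N,j}\,c_j(\mu)\Big|\le C\theta^N\qquad\text{for all }N.$$

*Each $c_j$ is a rational function of $\mu$. It is computed from finitely many derivatives, at the origin, of $f$ and of the Kramers-Moyal coefficients of order at most $\max(j,1)$.*

*Proof.* For $s\in[0,1]$ and real $\omega$, the symmetric part of $DH_s$ is at most $-\gamma$. In particular (S) holds. Choose $r_2$ and $\eta$ small. For $|\operatorname{Im}z|\le r_2$ and $\operatorname{dist}(s,[0,1])\le\eta$, the Hermitian part of $DH_s(z,x)$ is then at most $-\gamma/2$.

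For $\mu\le\mu_0$, the map $\Gamma(z)=z+\mu H_s(z,x)$ has Lipschitz constant at most $1-\mu\gamma/4$ on this strip. Comparing $\Gamma(z)$ with $\Gamma(\operatorname{Re}z)$ and with $\Gamma(0)$ gives

$$|\operatorname{Im}\Gamma(z)|\le(1-\tfrac{\mu\gamma}4)|\operatorname{Im}z|+C\mu\eta,\qquad |\Gamma(z)|\le(1-\tfrac{\mu\gamma}4)|z|+C\mu|s| .$$

After decreasing $\eta$, the strip is invariant. The backward compositions of these random maps, applied to $0$, converge uniformly. Their limit $Z(s)$ is holomorphic in $s$ and satisfies $|Z(s)|\le C|s|$. The law of $Z(1)$ is the unique equilibrium. Hence $\mathbb Ef(Z(s))$ is holomorphic and bounded on the $\eta$-neighborhood of $[0,1]$, uniformly in $\mu$.

We continue from $s=0$ to $s=1$ by the change of variable used in Barvinok's (2016) interpolation method. Let

$$\psi(\zeta)=-\frac\eta4\log(1-a\zeta),\qquad a=1-e^{-1-4/\eta}.$$

This maps the unit disc into the neighborhood, with $\psi(0)=0$ and $\psi(\theta)=1$ for $\theta=(1-e^{-4/\eta})/a<1$. The Taylor coefficients of $\mathbb Ef(Z(\psi(\zeta)))$ are therefore bounded by $C$. Truncating its series at degree $N$ and setting $\zeta=\theta$ proves the estimate. Here $\beta_{N,j}$ is the degree-$N$ Taylor polynomial of $\psi^j$, evaluated at $\theta$.

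It remains to compute $c_j$. The moments $M_i(s)=\mathbb EZ(s)^{\otimes i}$ are $O(s^i)$. Expand the stationarity relation $M_i=\mathbb E\langle\Gamma(Z)^{\otimes i}\rangle_x$ in powers of $Z$ and $s$. This expresses

$$\big(I-(I+\mu DA(0))^{\otimes i}\big)M_i$$

in terms of the $M_l$ with $l>i$ and the products $s^nM_l$ with $n\ge1$. The coefficients are polynomials in $\mu$, built from Taylor coefficients of the moments of $H$ of order at most $i$.

The matrix on the left is invertible. So the coefficient of $s^j$ in $M_i$ is determined by induction, upward in $j$ and then downward from $i=j$. It is rational in $\mu$. Contracting these coefficients with the Taylor coefficients of $f$ gives $c_j$. ∎

## 4 Discussion

Equilibria of stochastic learning are generally not Gibbs distributions. Under (F) and (S), Theorem 1 shows that the Fokker-Planck equilibrium nevertheless keeps one feature of a thermal ensemble. Every analytic average is a Boltzmann-weighted integral (4) of a function $\mathcal B$ that does not depend on the learning rate. This function plays the part of a density of states, although it need not be positive, and it is determined by Taylor coefficients at the minimum.

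At finite times no stability is needed. The Borel sum around one deterministic trajectory then gives the exact average, including the exponentially small contributions of paths that change basin.

The discrete algorithm behaves differently. Under (K) and (S) its series is accurate to exponential order, but Theorem 3 rules out a general formula of the form (4). This difference between the algorithm and its diffusion approximation cannot be seen at any finite order in $\mu$.

The results have definite limits. All the equilibrium statements concern a single attractor. Some such condition is needed, since in a symmetric double well the series around one minimum misses half of the mass. The constants in Theorem 1 depend on the dimension. The bound on $B$ excludes LMS with random inputs, whose diffusion matrix grows quadratically. We have not treated equilibria with several wells, where the expansions at different minima would have to be combined with the rates of hopping between them.

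## Footnotes

[1] Leen and Moody take $B=\langle HH^{\mathsf T}\rangle_x$. Under (K) it is natural to use the covariance of $H$, which is bounded and agrees with their matrix at the minimum. Theorem 1 applies to any $B$ satisfying (F).

[2] For example, let $A=-\nabla\mathcal E$, where $\mathcal E$ has bounded Hessian, is strongly convex outside a ball, and has a nondegenerate minimum as its only critical point. Remove a small neighborhood of the minimum from the ball. On what remains, $|\nabla\mathcal E|$ is bounded below, so trajectories spend a uniformly bounded time there. Everywhere else the flow contracts, and (S) follows.
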